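# Lifelong Reinforcement Learning without Task Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that faces many tasks built on one representation should have to learn that representation only once. In reinforcement learning, existing guarantees of this kind at the square-root rate run all tasks concurrently, assume that early tasks cover later ones, or pay for a model of the dynamics in every task. We consider $N$ tasks of $K$ episodes each, arriving one at a time in an adversarial order. They share only a Bellman-complete representation from a finite class $\Phi$. We present a model-free algorithm in which candidate representations test one another. Its total regret is $\widetilde O(N\sqrt K+\sqrt{NK\log|\Phi|})$, up to factors of the horizon, an exploration coefficient and the complexity of the task-specific heads. On all but $O(\log|\Phi|)$ tasks, its regret bound does not depend on $\Phi$ at all. Both guarantees are optimal up to horizon and logarithmic factors. They apply to low-rank MDPs with online access only, and with no diversity or reachability assumption. Finally, for rank $d$, horizon $H$ and $A$ actions, we show that $\widetilde O(d^3H^3/\varepsilon^2)$ episodes per task yield $\varepsilon$-optimal policies on all but $O(A^2H^3\log|\Phi|)$ tasks, both in expectation.

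## 1 INTRODUCTION

Much of the cost of reinforcement learning (RL) from rich observations lies in finding good features. If the features of a low-rank Markov decision process (MDP) are known, the regret is polynomial in their dimension (Jin et al., 2020). If they must be selected from a class $\Phi$, it also scales with $\sqrt{\log|\Phi|}$ (Xie et al., 2023), which can be very large. When many tasks share the same features, one hopes to pay for $\log|\Phi|$ once.

We ask whether this is possible when the tasks arrive sequentially and nothing else relates them. Each new task may have different dynamics and may visit states that no earlier task could reach. There is then no point at which the representation can be declared learned and frozen.

The usual tools do not settle the question. An optimistic algorithm uses confidence sets of width $\log|\Phi|$. Every new MDP restarts its exploration argument, so this width is charged in every task. In supervised learning, exponential weights spread the cost over tasks (Alquier et al., 2017). In RL, however, the squared Bellman error cannot be estimated without bias from single transitions. The standard correction minimizes over the whole class, which brings $\log|\Phi|$ back.

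**Our contributions.** We show that no relation between the tasks is needed beyond the shared representation. Our main insight is that the true representation both explains the data and exposes the errors of its rivals. We therefore give every candidate both roles in a symmetric zero-sum game (Section 4). At the regularized equilibrium, any regret beyond a $\Phi$-free baseline increases the weight of the true representation. Its log-weight can rise by only $\log|\Phi|$ over the agent's lifetime.

Section 5 turns this into a regret bound for every task and gives matching lower bounds. For low-rank MDPs, the per-task regret retains a factor $\sqrt A$ that a learner with known features avoids. Section 6 removes $A$ from the per-task cost of finding a near-optimal policy. Our results are statistical: the algorithms enumerate $\Phi$.

## 2 RELATED WORK

**Multi-Task Representation Learning in RL.** Hu et al. (2021) and Lu et al. (2022) share the cost of a representation among tasks that are played concurrently. Their confidence sets pool data from all tasks at every round, which a sequential learner cannot do. Cheng et al. (2022) and Agarwal et al. (2023) pretrain on low-rank source MDPs and deploy the features on a target. They assume reachability, a class containing the transition models, and a span condition relating the target to the sources. The main result of Agarwal et al. also uses generative access, and they prove a lower bound without it. That bound does not conflict with our results, because we keep learning and allow a bounded number of exceptional tasks.

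**Lifelong Bandits.** Duong et al. (2024) asked whether sequential transfer is possible without task diversity and answered positively for linear bandits with ellipsoidal action sets. Duong et al. (2026) study efficient algorithms for this problem. We address the same question for MDPs and nonlinear representations.

**Exponential Weights for Decision Making.** One can treat the task index as a context and apply a general method to the product class. Model-based methods (Foster et al., 2021) then pay the log-size of a class of transition models in every task. The model-free methods of Agarwal and Zhang (2022) and Foster et al. (2023) have regret of order $T^{2/3}$ or worse over $T$ episodes. Liu et al. (2025) reach $\sqrt T$, but with a bound linear in the log-size of the class, which here grows linearly in $N$.

**Techniques.** We use the debiased Bellman loss of Antos et al. (2008), as does GOLF (Jin et al., 2021), and the exploration coefficient of Xie et al. (2023). Tilting a posterior toward large values is due to Zhang (2022) and Dann et al. (2021). Estimation by pairwise tests and its PAC-Bayesian analysis are classical (Birgé, 2006; Catoni, 2007). Our fixed point is a logit equilibrium (McKelvey and Palfrey, 1995), and our update between tasks mixes posteriors as in Bousquet and Warmuth (2002). Section 6 uses OLIVE (Jiang et al., 2017) and zero-reward exploration (Chen et al., 2022). It also uses occasional forced exploration with an expensive learner to test a cheap one (Foster et al., 2019; Lee et al., 2021; Duong et al., 2024).

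## 3 SETTING

All tasks have a countable state space $\mathcal X$, a set $\mathcal A$ of $A$ actions, and horizon $H$. A task is an episodic MDP with a fixed initial state $x_1$ and rewards $r_h\in[0,1/H]$. We write $V^\pi$ for the value of a policy, $V^*$ for the optimal value, and $\mathbb E^\pi$ for expectation over a trajectory of $\pi$. The Bellman operator is
$$\mathcal T_hg(x,a)=\mathbb E\big[r_h+\max_{a'}g(x_{h+1},a')\mid x_h=x,\ a_h=a\big].$$
We omit the task index when it is clear.

Each representation $\phi$ in a finite class $\Phi$ comes with sets $\mathcal G_h(\phi)$ of at most $G$ *heads*, which are functions $\mathcal X\times\mathcal A\to[0,1]$. A *hypothesis* is a tuple $f=(\phi_f;f_1,\dots,f_H)$ with $f_h\in\mathcal G_h(\phi_f)$, and we set $f_{H+1}=0$. Let $\mathcal F$ be the set of all hypotheses and $\mathcal F_\phi$ the set of those with $\phi_f=\phi$.

A hypothesis has a greedy policy $\pi_f$, a promised value $v(f)=\max_af_1(x_1,a)$, and residuals $\mathcal E_hf=f_h-\mathcal T_hf_{h+1}\in[-2,2]$. Telescoping gives
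$$v(f)-V^{\pi_f}=\sum_h\mathbb E^{\pi_f}[\mathcal E_hf],\qquad v(f)-V^*\ge\sum_h\mathbb E^{\pi^*}[\mathcal E_hf].\tag{1}$$

**Assumption 1 (shared representation).** There is a fixed $\phi^*\in\Phi$ such that, for every task, every $h$ and every $f\in\mathcal F$, some $g\in\mathcal G_h(\phi^*)$ satisfies $\|g-\mathcal T_hf_{h+1}\|_\infty\le\alpha$, where $\alpha\le1/(HK)$.

The slack $\alpha$ lets us replace infinite head classes by finite nets.

**Assumption 2 (exploration).** There is a known $C\ge1$ such that, for every task, every $h$ and all $f^1,\dots,f^K\in\mathcal F$ with greedy policies $\pi_1,\dots,\pi_K$,
$$\sum_{k=1}^K\frac{(\mathbb E^{\pi_k}[\mathcal E_hf^k])^2}{1+\sum_{i<k}\mathbb E^{\pi_i}[(\mathcal E_hf^k)^2]}\le C.$$

Any bound on the sequential extrapolation coefficient of Xie et al. (2023) serves as $C$. This assumption concerns each task separately. Section 5.2 verifies both assumptions for low-rank MDPs.

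**Problem Statement.** For $n=1,\dots,N$, an adversary who has seen the entire past chooses a task satisfying these assumptions. The learner plays policies $\pi_1,\dots,\pi_K$ on it, one per episode, and never returns to it. Its regret on the task is
$$\mathrm{Regret}_n=\sum_{k=1}^K(V^*-V^{\pi_k}).$$
We want the contribution of $\log|\Phi|$ to the total regret to be no larger than for a single task of $NK$ episodes.

## 4 REPRESENTATION SELECTION APPROACH

### 4.1 Algorithm

Before episode $k$ of a task, we use the data of that task alone to define
$$L_{k,h}(g,g')=\sum_{i<k}\Big(g(x^i_h,a^i_h)-r^i_h-\max_ag'(x^i_{h+1},a)\Big)^2,$$
$$\Delta_k(f;\phi)=\sum_h\Big[L_{k,h}(f_h,f_{h+1})-\min_{g\in\mathcal G_h(\phi)}L_{k,h}(g,f_{h+1})\Big].$$
The payoff of $f'$ against $f$ is
$$\Gamma_k(f',f)=\lambda\big(v(f')-v(f)\big)+\frac{\Delta_k(f;\phi_{f'})-\Delta_k(f';\phi_f)}{32H}.$$
Given a failure probability $\delta\in(0,1)$ and a parameter $\beta\ge\kappa$, we use
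$$\kappa=2H\log G+4\log\frac{4HN}\delta,\qquad\lambda=\frac1{8H}\sqrt{\frac{\beta K}C},\qquad\gamma=\frac1{2N}.$$

**Algorithm 1 (Mutual Testing).** Let $q_1$ be uniform on $\Phi$. For each task $n$:

1. Define the prior $p(f)=q_n(\phi_f)/|\mathcal F_{\phi_f}|$.
2. For $k=1,\dots,K$, find the distribution $\nu_k$ on $\mathcal F$ that satisfies
$$\nu_k(f')\propto p(f')\exp\big(\mathbb E_{f\sim\nu_k}\Gamma_k(f',f)\big).\tag{2}$$
Draw $f^k\sim\nu_k$ and play $\pi_k=\pi_{f^k}$.
3. Set $\tilde q_n(\phi)\propto\prod_k\nu_k(\mathcal F_\phi)^{1/K}$ and $q_{n+1}=(1-\gamma)q_n+\gamma\tilde q_n$.

Equation (2) has a solution by Brouwer's theorem. The solution is unique because $\Gamma_k$ is antisymmetric: any two solutions satisfy $\mathrm{KL}(\nu\|\nu')+\mathrm{KL}(\nu'\|\nu)=(\nu-\nu')^\top\Gamma_k(\nu-\nu')=0$. Only the weights $q_n$ pass from one task to the next.

### 4.2 Statistical test between representations

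The statistic $\Delta_k(f;\phi)$ is the evidence that $\phi$ can present against $f$. It measures how much better $\phi$ predicts the targets that $f$ generates. A hypothesis wins a comparison by promising more, or by presenting more evidence than it receives.

Antisymmetry gives an exact identity. The exponent in (2) has mean zero under $f'\sim\nu_k$, so the logarithm of the normalizing constant equals $-\mathrm{KL}(\nu_k\|p)$. Hence, for every $f^\circ\in\mathcal F$,
$$\mathbb E_{f\sim\nu_k}\Gamma_k(f^\circ,f)+\mathrm{KL}(\nu_k\|p)=\log\frac{\nu_k(f^\circ)}{p(f^\circ)}.\tag{3}$$
Suppose $f^\circ$ is the correct hypothesis. The first term is then large whenever $\nu_k$ promises too little or has large Bellman error. The second term pays for overfitting, both by the hypotheses being tested and by the representations testing them. The right side is the weight gained by $f^\circ$. Step 3 carries this gain forward without knowing which hypothesis is correct.

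## 5 MAIN RESULT

Define the *charge* of task $n$ as
$$e_n=\max\Big\{0,\ \log\frac{\gamma\,\tilde q_n(\phi^*)}{q_n(\phi^*)}\Big\}.$$
The charges have a lifetime budget that does not grow with $N$.

**Lemma 1.** On every sample path, $\sum_ne_n\le\log(2|\Phi|)$. Moreover, in each task,
$$\frac1K\sum_k\log\frac{\nu_k(\mathcal F_{\phi^*})}{q_n(\phi^*)}\le e_n+\log(2N).$$

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}_n\le H\sqrt{CK/\beta}\,(20\beta+8e_n)\qquad\text{for all }n\le N.$$
In particular:

(a) All but at most $\log(2|\Phi|)/\beta$ tasks have regret at most $28H\sqrt{C\beta K}$.

(b) For $\beta=\kappa+\log(2|\Phi|)/N$,
$$\sum_n\mathrm{Regret}_n\le28H\sqrt{C\,NK\,\big(N\kappa+\log(2|\Phi|)\big)}.$$

With $\beta=\kappa$, the regret bound in (a) is free of $|\Phi|$. It remains meaningful when $K\ll\log|\Phi|$, so that no single task suffices to learn the representation.

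The next result shows that both parts are tight up to horizon and logarithmic factors. It is proved in Appendix B.

**Theorem 2.** Let $H=2$, $A\ge2$ and $m\ge1$. There are distributions over task sequences, satisfying Assumptions 1 and 2 with $\alpha=0$ and $C=O(A\log 2K)$, on which every algorithm satisfies the following.

(i) If $K\ge mA$, then with $|\Phi|=1$ and $G=A^m$, the expected total regret is at least $N\sqrt{mAK}/64$.

(ii) If $NK\ge mA$, then with $|\Phi|=A^m$ and $G=1$, the expected total regret is at least $\sqrt{mANK}/64$. In expectation, at least $N/8$ tasks have regret at least $\sqrt{mAK/N}/128$.

Taking $N\approx m/\beta$ in (ii) shows that $\Omega(\log|\Phi|/(\beta\log A))$ tasks must have regret $\Omega(\sqrt{A\beta K})$.

| Method | Order of tasks | Further requirements | Total regret |
|---|---|---|---|
| GOLF on each task | any | none | $N\sqrt{K\log\lvert\Phi\rvert}$ |
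| Lu et al. (2022) | concurrent | none | $N\sqrt K+\sqrt{NK\log\lvert\Phi\rvert}$ |
| Agarwal et al. (2023) | sources, then target | generative access, span, reachability, model class | bounded on target only |
| Algorithm 1 | sequential, adversarial | none | $N\sqrt K+\sqrt{NK\log\lvert\Phi\rvert}$ |

*Table 1: Dependence on $N$, $K$ and $\Phi$. Every row assumes a shared representation and a structural condition that makes each task learnable.*

### 5.1 Proofs

Fix a task and condition on everything that precedes it. Define
$$S_{k,h}(g,g')=\sum_{i<k}\mathbb E^{\pi_i}[(g-\mathcal T_hg')^2],\qquad S_k(f)=\sum_hS_{k,h}(f_h,f_{h+1}).$$
For $\phi\in\Phi$, let $u(\phi)$ be the least $u\ge0$ such that
$$\tfrac14S_{k,h}(g,g')-4u\ \le\ L_{k,h}(g,g')-L_{k,h}(\mathcal T_hg',g')\ \le\ 4S_{k,h}(g,g')+4u\tag{4}$$
for all $k$, all $h$, all $g\in\mathcal G_h(\phi)\cup\mathcal G_h(\phi^*)$ and all $g'\in\mathcal G_{h+1}(\phi)\cup\mathcal G_{h+1}(\phi^*)$. Here $\mathcal G_{H+1}=\{0\}$. With $\delta'=\delta/(3N)$, we use three events.

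1. Event $E_1$: $\ \log\mathbb E_{\phi\sim q_n}e^{u(\phi)/2}\le\ell$, where $\ell=\log(6\sqrt HG/\delta')$.
2. Event $E_2$: $\ \sum_k\big(\mathbb E_{\nu_k}v(f)-v(f^k)\big)\le\sqrt{K\log(1/\delta')}$.
3. Event $E_3$: $\ \sum_kS_k(f^k)\le2\sum_k\mathbb E_{\nu_k}S_k(f)+4HK\log(1/\delta')$.

The first event controls the noise on average over $q_n$, with no union bound over $\Phi$. The other two control the sampling of the hypotheses.

**Lemma 2.** The event $E=E_1\cap E_2\cap E_3$ has probability at least $1-\delta/N$.

Lemma 2 is proved in Appendix A. The central step compares the learner with any hypothesis built on $\phi^*$.

**Lemma 3.** On $E$, every $f^\circ\in\mathcal F_{\phi^*}$ satisfies
$$\sum_k\big(v(f^\circ)-V^{\pi_k}\big)\le H\sqrt{CK/\beta}\,\Big(17\beta+8e_n+\frac{S_{K+1}(f^\circ)}H\Big).$$

#### 5.1.1 Proof of Lemma 1

Step 3 gives
$$q_{n+1}(\phi^*)\ge\max\{(1-\gamma)q_n(\phi^*),\ \gamma\tilde q_n(\phi^*)\}\ge(1-\gamma)e^{e_n}q_n(\phi^*).$$
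Multiply over $n$ and use $q_1(\phi^*)=1/|\Phi|$, $q_{N+1}(\phi^*)\le1$ and $(1-\gamma)^N\ge1/2$. This proves the first claim.

By the AM–GM inequality, $\sum_\phi\prod_k\nu_k(\mathcal F_\phi)^{1/K}\le1$. Thus $\prod_k\nu_k(\mathcal F_{\phi^*})^{1/K}\le\tilde q_n(\phi^*)$, and the second claim follows from the definition of $e_n$. ∎

#### 5.1.2 Proof of Lemma 3

*One episode.* Fix $f\in\mathcal F$ and write $u=u(\phi_f)$. Apply the lower inequality of (4) to $f_h$, and the upper inequality to the head supplied by Assumption 1. This gives
$$\Delta_k(f;\phi^*)\ge\tfrac14S_k(f)-8Hu-4HK\alpha^2.$$
Next apply the upper inequality to $f^\circ_h$, and the lower inequality to every head of $\phi_f$. This gives
$$\Delta_k(f^\circ;\phi_f)\le4S_k(f^\circ)+8Hu.$$
Since $K\alpha^2\le1$,
$$\Gamma_k(f^\circ,f)\ge\lambda\big(v(f^\circ)-v(f)\big)+\frac{S_k(f)}{128H}-\frac{S_k(f^\circ)}{8H}-\frac{u(\phi_f)}2-\frac18.$$
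The Donsker–Varadhan inequality and $E_1$ give $\mathbb E_{\nu_k}u(\phi_f)/2\le\mathrm{KL}(\nu_k\|p)+\ell$. When we substitute these bounds in (3), the KL terms cancel. Using $\nu_k(f^\circ)\le\nu_k(\mathcal F_{\phi^*})$ and $p(f^\circ)\ge q_n(\phi^*)G^{-H}$, we obtain
$$\mathbb E_{\nu_k}\Big[\lambda\big(v(f^\circ)-v(f)\big)+\frac{S_k(f)}{128H}\Big]\le\log\frac{\nu_k(\mathcal F_{\phi^*})}{q_n(\phi^*)}+\frac{S_{K+1}(f^\circ)}{8H}+H\log G+\ell+\frac18.\tag{5}$$

*From promises to returns.* For $b>0$ we have $z\le64H\lambda z^2/b+b/(256H\lambda)$. Use this with $z=\mathbb E^{\pi_k}[\mathcal E_hf^k]$ and $b=1+S_{k,h}(f^k_h,f^k_{h+1})$, and sum over $k$ and $h$. By (1), Assumption 2 and $E_3$,
$$\sum_k\big(v(f^k)-V^{\pi_k}\big)\le64H^2C\lambda+\sum_k\frac{\mathbb E_{\nu_k}S_k(f)}{128H\lambda}+\frac K\lambda\Big(\frac1{256}+\frac{\log(1/\delta')}{64}\Big).\tag{6}$$

*Summation.* Divide (5) by $\lambda$, sum over $k$, and apply Lemma 1. Add (6) and the inequality in $E_2$. The terms $\mathbb E_{\nu_k}S_k(f)$ cancel. The remaining constants satisfy
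$$\log(2N)+H\log G+\ell+\tfrac18+\tfrac1{256}+\tfrac1{64}\log(1/\delta')\le\kappa\le\beta.$$
Therefore
$$\sum_k\big(v(f^\circ)-V^{\pi_k}\big)\le64H^2C\lambda+\sqrt{K\beta}+\frac K\lambda\Big(\beta+e_n+\frac{S_{K+1}(f^\circ)}{8H}\Big).$$
Substituting $64H^2C\lambda=8H\sqrt{C\beta K}$ and $K/\lambda=8H\sqrt{CK/\beta}$ completes the proof. ∎

#### 5.1.3 Proof of Theorem 1

By Lemma 2, $E$ holds in all tasks with probability at least $1-\delta$. In each task, choose $f^\circ_H,\dots,f^\circ_1$ in this order using Assumption 1, so that $\|\mathcal E_hf^\circ\|_\infty\le\alpha$ for all $h$. Then $S_{K+1}(f^\circ)/H\le K\alpha^2\le1$. By (1), we also have $K(V^*-v(f^\circ))\le KH\alpha\le1$. Lemma 3 now gives the bound on $\mathrm{Regret}_n$. Parts (a) and (b) follow from $e_n\ge0$ and $\sum_ne_n\le\log(2|\Phi|)$. ∎

### 5.2 Applications

**Coverability.** Let $d^\pi_h$ be the state-action distribution of $\pi$ at step $h$, and let $C_{\rm cov}=\max_h\sum_{x,a}\sup_\pi d^\pi_h(x,a)$. Assumption 2 holds with $C=C_{\rm cov}(16+4\log K)$. This is due to Xie et al. (2023), and Appendix A recalls the argument. Since $C_{\rm cov}$ does not depend on $\Phi$, Theorem 1(a) with $\beta=\kappa$ matches, up to logarithms, their coverability bound for a learner that is given $\phi^*$.

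**Low-Rank MDPs.** Here each $\phi\in\Phi$ is a sequence of maps $\phi_h:\mathcal X\times\mathcal A\to\mathbb R^d$ with $\|\phi_h\|\le1$. Task $n$ satisfies
$$P_{n,h}(x'\mid x,a)=\langle\phi^*_h(x,a),\mu_{n,h}(x')\rangle,\qquad\mathbb E[r_h\mid x,a]=\langle\phi^*_h(x,a),\theta_{n,h}\rangle.$$
We use the standard normalization $\|\theta_{n,h}\|\le\sqrt d$ and $\|\sum_x\omega(x)\mu_{n,h}(x)\|\le\sqrt d$ for all $\omega:\mathcal X\to[0,1]$. The factors $\mu_{n,h}$ are otherwise arbitrary and need not belong to any known class.

Consider the functions $\langle\phi_h,w\rangle$ with $\|w\|\le2\sqrt d$ whose values lie in $[0,(H-h+1)/H]$. Let $\mathcal G_h(\phi)$ be an $\alpha$-net of them that contains $0$. We may take $G=(1+4\sqrt d/\alpha)^d$. Every backup $\mathcal T_hf_{h+1}$ is such a function of $\phi^*$, so Assumption 1 holds. Moreover, $C_{\rm cov}\le dA$ (Appendix A).

**Corollary 1.** On any sequence of low-rank MDPs sharing $\phi^*\in\Phi$, with probability at least $1-\delta$, Algorithm 1 with $\beta$ as in Theorem 1(b) has total regret
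$$\widetilde O\Big(NH^{3/2}d\sqrt{AK}+H\sqrt{dA\,NK\log|\Phi|}\Big).$$

Throughout, $\widetilde O$ hides logarithms of $d,A,H,K,N,1/\delta$ and $1/\varepsilon$. It hides no dependence on $\Phi$.

## 6 ACTION-INDEPENDENT BOUNDS

With known features, the sample complexity of a low-rank MDP depends on neither $\Phi$ nor $A$. We now achieve this on all but a bounded number of tasks. In this section the learner chooses how many episodes to spend on each task and then outputs a policy.

**Theorem 3.** Let $\varepsilon\in(0,1)$. On any adaptively chosen sequence of $N$ low-rank MDPs sharing $\phi^*\in\Phi$, Algorithm 2 uses $\widetilde O(d^3H^3/\varepsilon^2)$ episodes per task in expectation. The expected number of tasks on which its output is not $\varepsilon$-optimal is $O(A^2H^3\log(2|\Phi|))$.

The bound on the number of failures does not depend on $N$, $d$ or $\varepsilon$. The algorithm solves each task using a few sampled representations. Even if these are wrong, their residuals lie in the low-dimensional space that they span together with $\phi^*$, so exploration is cheap. Rare audits ensure that the samples can usually represent a good value function. Appendix C specifies the parameters and proves the theorem.

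**Algorithm 2 (Sample and Audit).** Maintain the weights $q$ of Algorithm 1 and further distributions $q^1,\dots,q^H$ on $\Phi$, all initially uniform. For each task:

1. *Sample.* For each $h$, independently draw $R$ representations from $q^h$. Let $\mathcal H_h$ be the union of their heads at step $h$.
2. *Solve.* Run OLIVE on $\mathcal H_1\times\dots\times\mathcal H_H$ and output its policy.
3. *Audit.* With probability $1/(AH)^2$, do the following.
   - Run one task of Algorithm 1 for $K$ episodes, with $\beta=\kappa$, all rewards replaced by zero, and head range $[0,1]$ at every step. This updates $q$. Let $\rho$ be the uniform mixture of the $K$ policies played.
   - Set $\hat f_{H+1}=0$. For $h=H,\dots,1$:
     - Collect $m_1$ fresh transitions by following $\rho$ to step $h$ and then acting uniformly.
     - Let $L(\phi)$ be the least total squared error of a head in $\mathcal G_h(\phi)$ on the targets $r_h+\max_a\hat f_{h+1}(x_{h+1},a)$. Let $\hat f_h$ minimize this error over $\mathcal H_h$.
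     - Let $\tau=\min\{t:q^h(L\le t)\ge\gamma\}$. Double $q^h(\phi)$ if $L(\phi)<\tau$, set it to zero if $L(\phi)>\tau+9u$, and renormalize.

## 7 CONCLUSION

A shared representation can be learned across an arbitrary sequence of RL tasks at the cost of learning it in one long task. This requires no diversity, reachability, generative access or model of the dynamics. The regret and the number of exceptional tasks in Theorem 1 are optimal up to horizon and logarithmic factors.

Three questions remain open. We do not know whether the game can be solved with standard optimization oracles, or whether the factor $A^2$ in Theorem 3 is necessary. We also do not know whether $\sqrt A$ can be removed from the leading term of Corollary 1 when every task has a fixed length.

## References

- Agarwal, Song, Sun, Wang, Wang, Zhang (2023). Provable benefits of representational transfer in reinforcement learning. *COLT*.
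- Agarwal, Zhang (2022). Non-linear reinforcement learning in large action spaces: structural conditions and sample-efficiency of posterior sampling. *COLT*.
- Alquier, Mai, Pontil (2017). Regret bounds for lifelong learning. *AISTATS*.
- Antos, Szepesvári, Munos (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Computing*.
- Birgé (2006). Model selection via testing. *Ann. Inst. H. Poincaré*.
- Bousquet, Warmuth (2002). Tracking a small set of experts by mixing past posteriors. *JMLR*.
- Catoni (2007). *PAC-Bayesian Supervised Classification*. IMS.
- Chen, Modi, Krishnamurthy, Jiang, Agarwal (2022). On the statistical efficiency of reward-free exploration in non-linear RL. *NeurIPS*.
- Cheng, Feng, Yang, Zhang, Liang (2022). Provable benefit of multitask representation learning in reinforcement learning. *NeurIPS*.
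- Dann, Mohri, Zhang, Zimmert (2021). A provably efficient model-free posterior sampling method for episodic reinforcement learning. *NeurIPS*.
- Duong, Wang, Zhang (2024). Beyond task diversity: provable representation transfer for sequential multi-task linear bandits. *NeurIPS*.
- Duong, Wang, Zhang (2026). Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637.
- Foster, Golowich, Qian, Rakhlin, Sekhari (2023). Model-free reinforcement learning with the decision-estimation coefficient. *NeurIPS*.
- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv.
- Foster, Krishnamurthy, Luo (2019). Model selection for contextual bandits. *NeurIPS*.
- Hu, Chen, Jin, Li, Wang (2021). Near-optimal representation learning for linear bandits and linear RL. *ICML*.
- Jiang, Krishnamurthy, Agarwal, Langford, Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
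- Jin, Liu, Miryoosefi (2021). Bellman eluder dimension. *NeurIPS*.
- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Lee, Pacchiano, Muthukumar, Kong, Brunskill (2021). Online model selection for reinforcement learning with function approximation. *AISTATS*.
- Liu, Wei, Zimmert (2025). An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv.
- Lu, Zhao, Du, Huang (2022). Provable general function class representation learning in multitask bandits and MDPs. *NeurIPS*.
- McKelvey, Palfrey (1995). Quantal response equilibria for normal form games. *Games and Economic Behavior*.
- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Science*.

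## A OMITTED PROOFS

### A.1 Proof of Lemma 2

**Lemma 4.** Fix $h$, functions $g,g'$ with values in $[0,1]$, and $u>0$. For any adaptively chosen policies, (4) holds for all $k$ with probability at least $1-2e^{-u}$.

*Proof.* In episode $i$, let $D=(g-\mathcal T_hg')(x_h,a_h)$, and let $\xi$ be the target minus its conditional mean. The increment of the loss difference in (4) is $U_i=D^2-2D\xi$. The target lies in $[0,2]$, so Hoeffding's lemma gives $\mathbb E[e^{t\xi}\mid x_h,a_h]\le e^{t^2/2}$. Since $D^2\le4$,
$$\mathbb E[e^{-U_i/4}\mid x_h,a_h]\le e^{-D^2/8}\le1-\frac{D^2}{16},\qquad\mathbb E[e^{U_i/4}\mid x_h,a_h]\le e^{3D^2/8}\le1+D^2.$$
Hence $\exp(-\frac14\sum_{i<k}U_i+\frac1{16}S_{k,h})$ and $\exp(\frac14\sum_{i<k}U_i-S_{k,h})$ are supermartingales. Apply Ville's inequality to each. ∎

A union bound over $h,g,g'$ gives $\mathbb P(u(\phi)>u)\le8HG^2e^{-u}$ for each $\phi$. Integrating this tail gives $\mathbb Ee^{u(\phi)/2}\le2\sqrt{8H}\,G\le6\sqrt HG$. The weights $q_n$ are fixed before the task starts, so Markov's inequality gives $\mathbb P(E_1)\ge1-\delta'$.

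The Azuma–Hoeffding inequality gives $\mathbb P(E_2)\ge1-\delta'$.

For $E_3$, let $X_k=S_k(f^k)/(4HK)\in[0,1]$, and let $\mathbb E_k$ condition on everything before $f^k$ is drawn. Then $\mathbb E_ke^{X_k}\le e^{2\mathbb E_kX_k}$. Markov's inequality applied to $\exp\sum_k(X_k-2\mathbb E_kX_k)$ gives $\mathbb P(E_3)\ge1-\delta'$. ∎

### A.2 The exploration coefficient

Fix $h$ and write $z=(x,a)$. Let $\bar d=\sup_\pi d^\pi_h$, $d_k=d_h^{\pi_k}$ and $D_k=\sum_{i<k}d_i$, ignoring pairs with $\bar d(z)=0$. Let $B_k=\{z:D_k(z)<\bar d(z)\}$. Splitting over $B_k$ and its complement and using Cauchy–Schwarz,
$$(\mathbb E^{\pi_k}[\mathcal E_hf^k])^2\le8\,d_k(B_k)+2\Big(\sum_{z\notin B_k}\frac{d_k(z)^2}{D_k(z)}\Big)\sum_{i<k}\mathbb E^{\pi_i}[(\mathcal E_hf^k)^2].$$
For each $z$, we have $\sum_{k:z\in B_k}d_k(z)\le2\bar d(z)$. Outside $B_k$ we have $d_k\le\bar d\le D_k$, so $d_k^2/D_k\le2\bar d\log(D_{k+1}/D_k)$. These terms sum to at most $2\bar d(z)\log K$. Summing over $z$ gives $C=C_{\rm cov}(16+4\log K)$.

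In a low-rank MDP with $h\ge2$, the probability of reaching $x$ at step $h$ is $\langle\mathbb E^\pi\phi^*_{h-1},\mu_{h-1}(x)\rangle$. The closure of $\{\mathbb E^\pi\phi^*_{h-1}\}_\pi$ contains a maximum-volume basis $b_1,\dots,b_{d'}$ of its span, with $d'\le d$. Every element has coefficients in $[-1,1]$ in this basis. Each function $\langle b_j,\mu_{h-1}(\cdot)\rangle$ is nonnegative with total mass at most one. Thus $\bar d(x,a)\le\sum_j\langle b_j,\mu_{h-1}(x)\rangle$, which sums to at most $dA$. At $h=1$ the sum is $A$. Hence $C_{\rm cov}\le dA$.

## B PROOF OF THEOREM 2

From $x_1$, every action gives zero reward and leads to a uniformly random state in $\{1,\dots,m\}$. At state $j$, action $a$ gives reward $\frac12\mathrm{Ber}(\frac12+\epsilon\mathbf 1\{a=\sigma_j\})$. Here $\sigma$ is uniform on $\mathcal A^m$. This MDP has $C_{\rm cov}=A$.

Suppose it is played for $T\ge mA$ episodes, with $\epsilon=\frac18\sqrt{mA/T}$. Condition on the sequence of states, and let $T_j$ count the visits to $j$. Observations at other states are independent of $\sigma_j$ and can be treated as internal randomness. By Lemma A.1 of Auer et al. (2002), averaged over the good action, the expected number of plays of $\sigma_j$ at $j$ is at most
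$$\frac{T_j}A+\frac{T_j}2\sqrt{-\frac{T_j}A\log(1-4\epsilon^2)}\ \le\ \frac{T_j}2+\frac{1.1\,\epsilon\,T_j^{3/2}}{\sqrt A}.$$
We have $\mathbb ET_j^{3/2}\le(\mathbb ET_j\,\mathbb ET_j^2)^{1/2}\le\sqrt2(T/m)^{3/2}$. So at least $T/4$ plays are wrong in expectation, and the expected regret is at least $\epsilon T/8=\sqrt{mAT}/64$.

At step 1, use the single constant head $\frac14+\frac\epsilon2$. For (i), use one representation whose step-2 heads are all $A^m$ mean-reward functions. Draw $\sigma$ independently for each task and take $T=K$.

For (ii), use one representation for each $\sigma$, with its mean-reward function as the only step-2 head. Keep $\sigma$ fixed across tasks and take $T=NK$. Assumption 1 holds with $\alpha=0$ in both cases.

Finally, in (ii) each task has regret at most $b=K\epsilon/2$, while the expected total is at least $Nb/4$. Hence at least $N/8$ tasks in expectation have regret at least $b/8=\sqrt{mAK/N}/128$. ∎

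## C PROOF OF THEOREM 3

**Parameters.** Let $\gamma=1/(2N)$, $R=\lceil\log_2(4HN^2)\rceil$ and $D=(R+1)d$. Let $J$ be the least positive integer with $2^J>(1+1152H^2J^2/\varepsilon^2)^D$, so that $J=\widetilde O(d)$. Set $\zeta=\varepsilon/(12H\sqrt J)$.

Let $K$ be the least integer with $30H\sqrt{C\kappa/K}\le\zeta$. Here $C=dA(16+4\log K)$, and $\kappa$ is computed with $\alpha=1/(20HAK)$ and $\delta=1/(4N)$. Finally, set $u=\log(32RHN^3G)$ and $m_1=\lceil72uAK/\kappa\rceil$. Then $4m_1\alpha^2\le u$.

### C.1 Solving a task

We use the following form of OLIVE for at most $HJ$ rounds. In round $i$, choose $f^i\in\prod_h\mathcal H_h$ to maximize $v(f)$ subject to $|\widehat{\mathcal E}_{j,h}(f)|\le2\zeta$ for all $j<i$ and all $h$. Play its greedy policy $\pi_i$ for $m_0$ episodes. Let $\widehat{\mathcal E}_{i,h}(f)$ be the empirical mean of $f_h(x_h,a_h)-r_h-\max_af_{h+1}(x_{h+1},a)$. If $|\widehat{\mathcal E}_{i,h}(f^i)|\le\varepsilon/(2H)$ for all $h$, stop and output $\pi_i$. If no function is feasible or the rounds run out, output any policy.

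By Hoeffding's inequality, some $m_0=\widetilde O(d/\zeta^2)$ makes all estimates in all tasks $\zeta$-accurate with probability at least $1-1/(4N)$.

**Lemma 5.** Suppose the estimates are $\zeta$-accurate and some $\hat f\in\prod_h\mathcal H_h$ satisfies $\sup_\pi\mathbb E^\pi|\mathcal E_h\hat f|\le\zeta$ for all $h$. Then the output is $\varepsilon$-optimal.

*Proof.* The function $\hat f$ is always feasible, and $v(\hat f)\ge V^*-H\zeta$ by (1). If the stopping test passes, (1) shows that the output has value at least $V^*-\varepsilon/2-2H\zeta\ge V^*-\varepsilon$.

Otherwise, the test fails at the same step $h$ in $J$ rounds, which we renumber $1,\dots,J$. Let $\psi\in\mathbb R^D$ concatenate $\phi^*_h$ with the $R$ sampled feature maps at step $h$. Then $\mathcal E_hf^j=\langle\psi,W_j\rangle$ with $\|W_j\|^2\le8d$. For $X_j=\mathbb E^{\pi_j}\psi$, we have
$$|\langle X_j,W_j\rangle|\ge\frac\varepsilon{4H},\qquad|\langle X_l,W_j\rangle|\le3\zeta\quad(l<j).$$
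Let $\Sigma_j=\frac{\zeta^2}{8d}I+\sum_{l<j}X_lX_l^\top$. Then $\|W_j\|^2_{\Sigma_j}\le9J\zeta^2=\varepsilon^2/(16H^2)$, so $\|X_j\|_{\Sigma_j^{-1}}\ge1$. The determinant of $\Sigma_j$ therefore at least doubles in each round. Since $\|X_j\|^2\le R+1$, this gives $2^J\le(1+8J/\zeta^2)^D$, contradicting the choice of $J$. ∎

### C.2 Exploration in an audit

The zero-reward task satisfies Assumption 1 with head range $[0,1]$, so Lemma 3 applies to it.

**Lemma 6.** Suppose $E$ holds in the zero-reward run and its charge is at most $\kappa$. Then, for every $h$ and every $\omega:\mathcal X\to[0,1]$ with $\mathbb E^\rho[\omega(x_h)^2]\le\kappa/K$, we have $\sup_\pi\mathbb E^\pi[\omega(x_h)]\le\zeta$.

*Proof.* The case $h=1$ holds because $x_1$ is fixed. For $h\ge2$, define $f^\circ\in\mathcal F_{\phi^*}$ as follows. Set $f^\circ_j=0$ for $j\ge h$. Choose $f^\circ_{h-1}$ within $\alpha$ of $\mathbb E[\omega(x_h)\mid x_{h-1},a_{h-1}]$. For $j<h-1$, choose $f^\circ_j$ within $\alpha$ of $\mathcal T_jf^\circ_{j+1}$.

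Backward induction gives $v(f^\circ)\ge\sup_\pi\mathbb E^\pi[\omega(x_h)]-H\alpha$. Jensen's inequality gives
$$S_{K+1}(f^\circ)\le2KH\alpha^2+2K\,\mathbb E^\rho[\omega(x_h)^2]\le3H\kappa.$$
Every policy has value zero, so Lemma 3 yields $v(f^\circ)\le28H\sqrt{C\kappa/K}$. The claim follows from $H\alpha\le1/K$ and the choice of $K$. ∎

### C.3 Counting failures

For the analysis, generate an audit in every task, and let an independent coin $Z_n$ decide whether it is actually performed and its updates applied.

At step $h$ of an audit, let $L^0$ be the total squared error of $\mathcal T_h\hat f_{h+1}$. Call $\phi$ *typical* if (4) holds on this step's $m_1$ transitions, with our value of $u$, for all $g\in\mathcal G_h(\phi)$ and $g'=\hat f_{h+1}$. By Lemma 4, each $\phi$ is atypical with probability at most $2Ge^{-u}$. The data and targets at step $h$ are independent of the $R$ draws from $q^h$. Indeed, $\rho$ uses none of the draws, and $\hat f_{h+1}$ uses only those for later steps.

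We call each of the following an *accident*:

1. An estimate in OLIVE is not $\zeta$-accurate.
2. The event $E$ fails in a zero-reward run.
3. At some step, $\phi^*$ or a sampled representation is atypical, or the atypical representations have $q^h$-mass at least $\gamma$.
4. At some step, less than half of the mass is deleted but all $R$ samples are deleted.

Over all tasks, each kind has probability at most $1/(4N)$. For the third kind, Markov's inequality bounds the probability per step by $(2+2R+4N)Ge^{-u}\le8RNGe^{-u}$. For the fourth, the bound per step is $2^{-R}$.

*The true representation survives.* Consider a step without an accident. By (4) and $4m_1\alpha^2\le u$, we have $L(\phi^*)\le L^0+5u$. The set $\{L\le\tau\}$ has mass at least $\gamma$, so it contains a typical representation. Hence $\tau\ge L^0-4u$. It follows that $L(\phi^*)\le\tau+9u$, and $\phi^*$ is not deleted.

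*Progress is bounded.* Say that a step makes *progress* if $\phi^*$ is doubled or at least half of the mass is deleted. The doubled set has mass below $\gamma$. So the update multiplies $q^h(\phi^*)$ by at least $1/(1+2\gamma)$, and by at least $2/(1+2\gamma)$ when it makes progress. Before the first accident, the performed audits therefore make progress at most $(1+\log|\Phi|)/\log2$ times for each $h$.

Call an audit *informative* if its charge exceeds $\kappa$ or some step makes progress. By Lemma 1 and the preceding bound, at most $O(H\log(2|\Phi|))$ performed audits are informative before the first accident.

*Other tasks are solved.* Suppose a task has no accident and its audit is not informative. At each step, $\phi^*$ is not doubled, so $\tau\le L(\phi^*)\le L^0+5u$. Some sample survives, so $\hat f_h$ has squared error at most $\tau+9u\le L^0+14u$. All samples are typical, so (4) gives
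$$\mathbb E_{x\sim\rho,\ a\sim\mathrm{Unif}(\mathcal A)}\big[(\mathcal E_h\hat f)(x,a)^2\big]\le\frac{72u}{m_1}\le\frac\kappa{AK}.$$
The function $\omega(x)=\max_a|\mathcal E_h\hat f(x,a)|$ takes values in $[0,1]$ and satisfies $\mathbb E^\rho[\omega(x_h)^2]\le\kappa/K$. Lemma 6 gives $\sup_\pi\mathbb E^\pi|\mathcal E_h\hat f|\le\zeta$. Lemma 5 requires only that such an $\hat f$ exist, so the output is $\varepsilon$-optimal whether or not the audit is performed.

*Conclusion.* Let $I_n$ indicate that audit $n$ is informative and no accident has occurred in tasks $1,\dots,n$. The coin $Z_n$ is independent of $I_n$, so
$$\mathbb E\sum_nI_n=(AH)^2\,\mathbb E\sum_nI_nZ_n=O\big(A^2H^3\log(2|\Phi|)\big).$$
Accidents have total probability at most $1/N$ and so add at most one expected failure.

Solving a task takes at most $HJm_0=\widetilde O(d^3H^3/\varepsilon^2)$ episodes. An audit takes $K+Hm_1=\widetilde O(A^2d^3H^5/\varepsilon^2)$ episodes and is performed with probability $1/(AH)^2$. This proves Theorem 3. ∎
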